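# Polynomial Precision Suffices for Learning Typical Tanh Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits per sample are needed to learn a deep $\tanh$ network in the uniform norm. For networks with $P$ parameters, of any depth and any widths, we prove that $P+1$ random samples with polynomially many bits determine the function and, up to symmetries, all weights. This holds outside an exponentially small set of parameters, and hence with high probability after an exponentially small random perturbation of any network. The proof recovers the neurons from quadratic relations in the tangent space of the model. Without the perturbation the statement fails: the lower bound of Grohs and Trödler (2026) persists when the number of bits is exponential in the depth. Exponentially many bits and $2P+1$ samples suffice for all networks at once.

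## 1 Introduction

A basic task in learning theory is to recover an unknown member of a model class $U\subset C([0,1]^d)$ from finitely many of its values. If $U$ consists of deep ReLU networks and the error is measured in the uniform norm, this takes exponentially many samples [4].

For $\tanh$ networks there are two very different answers. These networks are analytic, so $2P+1$ generic *exact* samples determine a network with $P$ parameters; see Sontag [18] and also [1, 12]. On the other hand, Grohs and Trödler [11] proved that exponentially many *rounded* samples are needed. They use an attracting fixed point of $x\mapsto\tanh(ax)$ to build narrow bumps whose tails fall below the machine precision. For width $B$, depth $L$ and coefficients bounded by $c$, their argument applies up to a precision of order $cBL$ bits.

The sample complexity therefore depends on the precision, and two questions arise. How many bits per sample make a small number of samples sufficient? And is the obstruction found in [11] a property of most networks, or only of special ones?

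The known identifiability results do not answer these questions. Fefferman [8] showed that the function computed by a generic deep $\tanh$ network determines its weights up to permutations and sign changes of neurons. Vlačić and Bölcskei [19] found the minimal hypotheses. Both proofs continue the function analytically to its complex singularities and need exact data. Fiedler, Fornasier, Klock and Rauchensteiner [9] raise the problem of stable identification from a number of samples proportional to the size of the network. For pyramidal networks they recover certain products of weight matrices. Grohs and Trödler [12] prove Lipschitz stability from $2P+1$ generic samples on compact sets of regular parameters, with a constant obtained by compactness. For a fixed target, Kim [15] shows that $P+1$ generic samples suffice. To our knowledge, no bound on the required precision in terms of the size of a general deep network was known.

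We answer both questions. The following theorem condenses the results of Section 3.

**Theorem 1 (Simplified main result).** *Consider $\tanh$ networks with input dimension $d$, depth $L$, width $B$, and $P$ coefficients bounded by $c\ge1$. There are absolute constants $C,\gamma>0$ such that the following holds for $\varepsilon,t,\rho\in(0,\frac12]$.*

1. *Perturb the coefficients of an arbitrary network by independent uniform noise in $[-t,t]$. With probability at least $1-\rho$, its values at $P+1$ uniformly random points, given to*
$$\log_2\frac1\varepsilon+(cP)^C\log_2\frac1{t\rho}$$
*binary places, determine the function up to $\varepsilon$ in the uniform norm. They also determine the coefficients up to $\varepsilon$, modulo symmetries.*
2. *Let $B\ge\max\{2d,36\}$ and $L\ge C$. Every adaptive randomized algorithm that uses $B^{\gamma dL}$ samples, given to $B^{\gamma L}$ binary places, has worst-case uniform error at least $1$.*
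3. *There are $2P+1$ points at which $\log_2(1/\varepsilon)+2^{C(BL)^2}(cP)^{CL}$ binary places determine every network up to $\varepsilon$ in the uniform norm.*

Part 1 is the main result. Its exponent $C$ does not depend on the depth, and $t$ and $\rho$ may be exponentially small in $P$. Every network of the given architecture and coefficient bound that fits the data is accurate. No assumption is made on the shape of the network or on the gain of its layers, so the regime studied in [11] is included.

To illustrate part 2, take $d=15$, $B=45$, $L=30$ and $c=1$. Then $10^{38}$ adaptively chosen samples with $10^{11}$ binary places each do not guarantee a uniform error below $1$. Part 3 extends the sampling inequality of [12], for scalar outputs, from compact sets of regular parameters to the whole class, and it bounds the constant.

The difficulty in part 1 is global. One must exclude a second network, far away in parameter space, that agrees with the target to very high precision except on a tiny set. Zero counting and analytic continuation lose exponentially many bits here. By part 2, so must every argument that treats all pairs of networks alike. We show instead that a network which fits a typical target has almost the same *tangent space*. We then show that the tangent space determines the neurons through equations of degree two. All layers are treated at once, so the losses do not compound with the depth.

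Tangent spaces have a similar role in the identifiability theory of secant varieties [7]. The main outside ingredient in part 1 is Ax's theorem [3]. Part 2 follows the bump construction of [11], with the attracting fixed point replaced by a superattracting one. Part 3 combines Khovanskii's bound [14] with the classical passage from zero counts to growth estimates [16, 17].

## 2 Preliminaries

### 2.1 Notation

For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm, and $\sigma_{\min}$ is the least singular value. For functions, $\|\cdot\|_\infty$ is the supremum on $[0,1]^d$. For a polynomial $u$, $\|u\|$ is its maximum modulus on the closed unit polydisc. For a smooth function $g$ we put
$$|g|_{x,q}:=\max_{|\alpha|\le q}|\partial^\alpha g(x)|,$$
with a further maximum over components if $g$ is vector valued. All constants in $O(\cdot)$ are absolute.

### 2.2 Neural network classes

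Fix $L\ge2$ and nonempty layers of nodes $\mathcal N_0,\dots,\mathcal N_L$, with $\mathcal N_0=\{1,\dots,d\}$ and $\mathcal N_L=\{o\}$. The nodes of layers $1,\dots,L-1$ are *hidden*, and $N$ is their number. For $\theta=(w,b)\in\mathbb R^P$ set $h_j=x_j$ for $j\in\mathcal N_0$, and
$$z_i=b_i+\sum_{j\in\mathcal N_{\ell-1}}w_{ij}h_j\quad(i\in\mathcal N_\ell),\qquad h_i=\tanh z_i\quad(i\text{ hidden}),\qquad f_\theta=z_o .$$
Note that $d+N+L\le P$. We write $\nabla f_\theta$ for the gradient with respect to the parameters, viewed as a function of $x$. Primes always refer to a second network $\theta'$.

Fix $c\ge1$ and put
$$\Theta=[-c,c]^P,\qquad\Theta^+=[-c-1,c+1]^P,\qquad n=cP .$$
The class $\mathcal H=\{f_\theta:\theta\in\Theta\}$ is the class of [11] with $\ell^\infty$ coefficient bound. Two parameters are *equivalent* if they differ by permutations of hidden nodes within layers and by sign changes of all parameters attached to a hidden node. Equivalent parameters give the same function. We let $\operatorname{dist}(\theta',\theta)$ be the least distance from $\theta$ to a parameter equivalent to $\theta'$.

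### 2.3 Algorithms and quantization

We use the model of [4, 11]. A quantizer of precision $\varepsilon_p$ is a map $Q:\mathbb R\to\mathbb R$ that vanishes on $[-\varepsilon_p,\varepsilon_p]$. An algorithm chooses points adaptively, possibly at random, and observes $Q(f(x))$. The number $\operatorname{err}^{MC}_{m,Q}(\mathcal H,L^\infty)$ is the least worst-case expected error of such algorithms with $m$ samples on average. Our upper bounds allow arbitrary errors of size $\varepsilon_p$ in the samples. They therefore apply to rounding to multiples of $2\varepsilon_p$.

### 2.4 Moderate quantities

Fix a failure probability $\rho\in(0,\frac12]$.

**Definition 2.** A quantity is *moderate* if its size is at most $\rho^{-n^{O(1)}}$. It is *appreciable* if its size is at least $\rho^{\,n^{O(1)}}$. The symbol $\mathsf M$ denotes a moderate number that may change from line to line.

Thus $\exp(n^{O(1)})$ and $\mathsf M^{n^{O(1)}}$ are moderate. The polynomials in Sections 4.1–4.4 have $n^{O(1)}$ variables and degree $n^{O(1)}$. For these we use three standard facts.

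- **(P1)** $\|u\|$ is comparable, up to a factor $\mathsf M$, to the largest coefficient of $u$. Hence differentiation, extraction of coefficients and substitution of bounded values increase the norm by at most a factor $\mathsf M$.
- **(P2)** $\|u\|\|v\|\le\mathsf M\|uv\|$. This is Gelfond's inequality [5, Lemma 1.6.11].
- **(P3)** $\|u\|\le\mathsf M\max_D|u|$ for each polydisc $D$ of appreciable radius centred in the closed unit polydisc. This follows from Cauchy's estimates.

## 3 Main result

**Theorem 3 (Main result).** *There is an absolute constant $C$ with the following property, for every architecture, $c\ge1$ and $\rho\in(0,\frac12]$. Let $\theta\in\Theta$ and $x^0,\dots,x^P\in[0,1]^d$ be independent and uniformly distributed. With probability at least $1-\rho$,*
$$\operatorname{dist}(\theta',\theta)+\|f_{\theta'}-f_\theta\|_\infty\le\rho^{-(cP)^C}\max_{0\le i\le P}|f_{\theta'}(x^i)-f_\theta(x^i)|\qquad\text{for all }\theta'\in\Theta. \tag{1}$$

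*Sketch of proof.* The full proof is in Section 4.4. The first $P$ samples define a map $E:\mathbb R^P\to\mathbb R^P$. For typical $\theta$, every approximate solution of $E(\theta')=E(\theta)$ is close to $\phi(\theta)$ for one of moderately many smooth maps $\phi$. Suppose that $f_{\phi(\theta)}-f_\theta$ is also small at $x^0$. A smooth function is rarely small where its derivatives are not. So we may differentiate in $x$ and $\theta$, and the two tangent spaces nearly coincide.

By backpropagation, the tangent space at $\theta$ consists of polynomials in the neurons. Ax's theorem and a Wronskian estimate allow us to treat the neurons as independent variables. Each neuron $h_i'$ of $\theta'$ gives three tangent vectors $G,\ Gh_i',\ G(h_i')^2$, which satisfy $V_0V_2=V_1^2$. We show that each such triple singles out one neuron of $\theta$, which equals $h_i'$ up to sign and a small error. Hence $\theta'$ is close to $\theta$ modulo symmetries, and the inverse function theorem gives (1). $\square$

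**Corollary 4 (Smoothed learning).** *Let $\bar\theta\in\Theta$ be arbitrary, let $0<t\le1$, and let $\theta$ be uniform on $\bar\theta+[-t,t]^P$. Suppose that $f_\theta$ is observed at $P+1$ independent uniform points with errors at most*
$$\varepsilon_p=\varepsilon\,(t\rho)^{(cP)^C},$$
*where $C$ is an absolute constant. With probability at least $1-\rho$, every $\theta'\in\Theta^+$ that fits the observations within $\varepsilon_p$ satisfies $\operatorname{dist}(\theta',\theta)+\|f_{\theta'}-f_\theta\|_\infty\le\varepsilon$.*

*Proof.* The law of $\theta$ has density at most $((c+1)/t)^P$ with respect to the uniform law on $\Theta^+$. Apply Theorem 3 with $c+1$ in place of $c$ and $\rho\,(t/(c+1))^P$ in place of $\rho$. $\square$

The next two theorems describe the worst case.

**Theorem 5 (Exponential precision is necessary).** *Let all hidden layers have width $B\ge2d$. Let $\nu\ge3$ be odd with $3\nu(\nu+1)\le B$, and let $L=L_1+L_2+3$ with $L_1,L_2\ge1$. If*
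$$4m\le\left\lfloor\sqrt{\frac{(B/2)^{L_1-1}}{56d}}\right\rfloor^d\qquad\text{and}\qquad\varepsilon_p\ge\exp\left(-\tfrac12B\nu^{L_2}\right),$$
*then $\operatorname{err}^{MC}_{m,Q}(\mathcal H,L^\infty)\ge\nu/2$ for every quantizer $Q$ of precision $\varepsilon_p$.*

**Theorem 6 (Exponential precision is sufficient).** *Let $x^0,\dots,x^{2P}\in[0,1]^d$ be independent and uniform. With probability at least $1-\rho$,*
$$\|f_{\theta'}-f_\theta\|_\infty\le\rho^{-2^{CN^2}(cP)^{CL}}\max_{0\le i\le2P}|f_{\theta'}(x^i)-f_\theta(x^i)|\qquad\text{for all }\theta,\theta'\in\Theta,$$
*where $C$ is an absolute constant.*

Parts 1 and 3 of Theorem 1 follow from Corollary 4 and Theorem 6. For part 2, take $|L_1-L_2|\le1$ and the largest admissible $\nu$, which satisfies $\nu^5\ge B$. The numerical example uses $\nu=3$, $L_1=7$ and $L_2=20$.

**Remark 7 (Number of samples).** Theorem 3 is optimal up to one sample. For fewer than $P$ points, the constant rank theorem shows that almost every $\theta$ lies on a curve of parameters with identical samples.

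**Remark 8 (Other distributions).** The proof of Corollary 4 applies to any joint law of $(\theta,x^0,\dots,x^P)$ with density at most $\exp(n^{O(1)})$ relative to the uniform law. For example, all sample points may be drawn from a fixed subcube of side $2^{-P}$. The conclusion still concerns the whole cube.

**Remark 9 (Limits of the results).** Like [4, 11], we count information and make no claim about running time. The architecture is assumed known, and we have not computed the exponent $C$. Theorems 5 and 6 show that the worst-case precision is singly exponential for deep networks, but their exponents do not match.

## 4 Auxiliary results and proofs

Section 4.1 collects elementary estimates. Section 4.2 turns approximate identities between functions into approximate identities between polynomials. Section 4.3 shows that the tangent space determines the network, and Section 4.4 completes the proof of Theorem 3. Sections 4.5 and 4.6 treat the worst case.

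### 4.1 Derivatives and sublevel sets

**Lemma 10 (Holomorphic extension).** *Let $r=(12n)^{-L}$. Near the closed polydisc of radius $r$ about any point of $\Theta^+\times[-1,2]^d$, all $z_i$ and $h_i$ are holomorphic in $(\theta,x)$. On this polydisc, $|z_i|\le9n$ and $|\operatorname{Im}z_i|\le\frac12$. In particular, their derivatives of order $n^{O(1)}$ are moderate on $\Theta^+\times[-1,2]^d$.*

*Proof.* If $|\operatorname{Im}z|\le\frac12$, then $|\tanh z|\le1$ and $|\operatorname{Im}\tanh z|\le2|\operatorname{Im}z|$. On the polydisc, parameters have modulus at most $3c$ and inputs at most $3$. Suppose that $s\ge r$ bounds $|\operatorname{Im}h_j|$ in one layer. Then $|\operatorname{Im}z_i|\le6ns$ in the next. By induction $|\operatorname{Im}z_i|\le\frac12(12n)^\ell r$ in layer $\ell$. The last claim follows from Cauchy's estimates. $\square$

The next lemma is a crude sublevel estimate of van der Corput type; compare [6]. We include a proof because the dependence on the dimension and the order matters.

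**Lemma 11 (Sublevel sets).** *Let $y$ be uniform on a box in $\mathbb R^m$ with sides at least $1$. Let $q\ge1$, and let $g$ be real and smooth on an open set $U$, with derivatives of orders $1,\dots,q+1$ bounded by $M\ge1$. For $\delta,\eta\in(0,1]$, the event*
$$y+[-1/M,1/M]^m\subset U,\qquad|g(y)|\le\delta,\qquad|g|_{y,q}\ge\eta$$
*has probability at most $96\,qm6^qM\eta^{-2}\delta^{1/q}$.*

*Proof.* Put $\lambda=6^{-q}\eta/2$ and $s=\lambda/(mM)$. We may assume $\delta\le\lambda$, since otherwise the bound exceeds $1$. Divide the box into boxes with sides in $[s/2,s]$. Consider one of them, $K$, that contains a point $y$ of the event. Then $K\subset U$, and $|\partial^\alpha g(y)|\ge\eta$ for some $\alpha$ with $1\le j:=|\alpha|\le q$.

The form $p(v)=\partial_v^jg(y)$ satisfies
$$\sum_{\beta\le\alpha}(-1)^{|\alpha-\beta|}\binom\alpha\beta p(\beta)=j!\,\partial^\alpha g(y).$$
So some $v$ with $\sum|v_a|=1$ has $|p(v)|\ge j!(2j)^{-j}\eta\ge2\lambda$. By the choice of $s$, we have $|\partial_v^jg|\ge\lambda$ throughout $K$.

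On a line $y_0+\tau v$, let $\mu$ be the measure of the set of $\tau$ for which the point lies in $K$ and $|g|\le\delta$. This set contains points $\tau_0,\dots,\tau_j$ with $|\tau_a-\tau_b|\ge\mu|a-b|/j$. If $\mu>0$, the divided difference at these points gives
$$\frac\lambda{j!}\le\delta\sum_{a=0}^j\frac{(j/\mu)^j}{a!(j-a)!}=\frac{\delta(2j/\mu)^j}{j!}.$$
Hence $\mu\le2q(\delta/\lambda)^{1/q}\le24q\eta^{-1}\delta^{1/q}$. Integrating over the lines, the event occupies at most a fraction $48q\eta^{-1}\delta^{1/q}/s$ of $K$. $\square$

We mostly use the lemma when $m,q\le n^{O(1)}$, $M$ is moderate and $\eta$ is appreciable. A suitable appreciable $\delta$ then makes the probability smaller than any prescribed appreciable number. This permits union bounds over moderately many functions.

**Lemma 12 (Division).** *Let $1\le q\le n^{O(1)}$, and let $|g_1|_{x,4q}$ and $|g_2|_{x,4q}$ be moderate. Then*
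$$|g_1|_{x,q}\,|g_2|_{x,q}\le\mathsf M\,|g_1g_2|_{x,4q}^{1/2}.$$

*Proof.* Put $\epsilon=|g_1g_2|_{x,4q}$; we may assume $\epsilon\le1$. For $0<t\le1$, let $p_i$ be the Taylor polynomial of degree $4q$ of $y\mapsto g_i(x+ty)$. Then $\|p_i\|\ge t^q|g_i|_{x,q}/q!$ and $\|p_1p_2\|\le\mathsf M(\epsilon+t^{4q})$. By (P2), the left side of the claim is at most $\mathsf Mt^{-2q}(\epsilon+t^{4q})$. Let $t^{4q}$ tend to $\epsilon$. $\square$

### 4.2 Neurons as independent variables

Introduce a variable $H_j$ for each input or hidden node $j$. For $u\in\mathbb C[H]$ put $u^\theta(x)=u(h(x))$. By Lemma 10 and (P1), $|u^\theta|_{x,q}\le\mathsf M\|u\|$ for $q\le n^{O(1)}$.

Define $\Delta_o=1$ and, for hidden $i\in\mathcal N_\ell$,
$$\Gamma_i=\sum_{j\in\mathcal N_{\ell+1}}w_{ji}\Delta_j,\qquad\Delta_i=(1-H_i^2)\Gamma_i .$$
The polynomial $\Gamma_i$ involves only variables of layers above $\ell$. The chain rule gives
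$$\partial_{b_i}f_\theta=\Delta_i^\theta,\qquad\partial_{w_{ij}}f_\theta=(\Delta_iH_j)^\theta. \tag{2}$$
We call these $P$ polynomials $\Delta_i$ and $\Delta_iH_j$ the *tangent polynomials*, and denote their complex span by $\mathcal T_w$.

**Lemma 13 (Structure of the tangent space).** *Let $u\in\mathcal T_w$ and $j\in\mathcal N_\ell$ with $\ell<L$. Regard $u$ as a polynomial in $H_j$.*

1. *Its degree is at most $2$, and at most $1$ if $\ell=0$.*
2. *The coefficient of $H_j$ is a linear combination of the $\Delta_i$ with $i\in\mathcal N_{\ell+1}$.*
3. *For $\ell\ge1$, the coefficient of $H_j^2$ is $\Gamma_j$ times a polynomial in the variables of layers below $\ell$.*

*If all weights are nonzero, the tangent polynomials are linearly independent.*

*Proof.* Each $\Delta_i$ is even and of degree at most $2$ in every variable. It involves no layer below that of $i$. This gives items 1 and 2. If $i$ lies in a layer at most $\ell$, then $\Delta_i$ is a combination of the $\Delta_a$, $a\in\mathcal N_\ell$, whose coefficients are polynomials in the layers below $\ell$. This gives item 3.

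If all weights are nonzero, then all $\Gamma_i$ are nonzero by downward induction. In a nontrivial linear combination, let $i$ be a node of lowest layer for which $\Delta_i$ or some $\Delta_iH_j$ occurs. If $i=o$, the combination is a nonzero affine polynomial. Otherwise its coefficient of $H_i^2$ is $\Gamma_i$ times a nonzero affine polynomial. $\square$

We use Ax's theorem [3, Theorem 3] in the following form. If analytic germs $y_1,\dots,y_m$ in $x\in\mathbb C^d$ are linearly independent over $\mathbb Q$ modulo constants, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})\ge m+\operatorname{rank}(\partial y_i/\partial x_j).$$

**Lemma 14 (Algebraic independence).** *Suppose that $1$ and the weights are linearly independent over $\mathbb Q$. Then the $d+N$ functions $h_j$ are algebraically independent over $\mathbb C$.*

*Proof.* The inputs are independent. Assume the claim for the layers below $\ell$, and let $N'$ be the number of nodes in layers $1,\dots,\ell$.

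The coordinates $x_a$ and the $N'$ functions $2z_i$ are linearly independent over $\mathbb Q$ modulo constants. Indeed, a nontrivial rational combination of them is an affine function of the $h_j$ in layers below $\ell$. If some $z_i$ occurs, take $i$ in the highest layer that occurs. By the assumption on the weights, the nodes of the preceding layer have nonzero coefficients. So the combination is not constant.

Ax's theorem gives transcendence degree at least $2d+N'$. The field in question is generated by the $2d+N'$ functions $x_a$, $e^{x_a}$ and $h_i$, because $e^{2z_i}=(1+h_i)/(1-h_i)$. These functions are therefore algebraically independent. $\square$

List the tangent polynomials together with the variables $H_j$. Let $\mathcal S_w$ be the span of all products of two members of this list. It contains $\mathcal T_w$ and the affine polynomials, since $\Delta_o=1$. The number of products is at most
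$$k:=4P^2 .$$

**Lemma 15 (Transfer to polynomials).** *Let $(\theta,x)$ be uniform on $\Theta\times[0,1]^d$. With probability at least $1-\rho$:*

- **(T1)** *all weights $w_{ij}$ are appreciable;*
- **(T2)** *$\|u\|\le\mathsf M|u^\theta|_{x,k}$ for all $u\in\mathcal S_w$;*
- **(T3)** *$\|a\|\le\mathsf M|a\cdot\nabla f_\theta|_{x,k}$ for all $a\in\mathbb C^P$.*

*Proof.* Clearly (T1) holds with probability $1-\rho/3$. Let $u_1,\dots,u_m\in\mathbb Z[w,H]$ be either the tangent polynomials, or a maximal subfamily of the products that is linearly independent over $\mathbb Q(w)$. The second family spans $\mathcal S_w$ for almost every $w$. In both cases $m\le k$. It suffices to show that, with probability $1-\rho/3$,
$$\|a\|\le\mathsf M\Big|\sum_ta_tu_t^\theta\Big|_{x,k}\qquad\text{for all }a\in\mathbb C^m. \tag{3}$$

**A nonzero Wronskian.** Take for a moment a parameter with algebraically independent weights. By Lemmas 13 and 14, the functions $u_t^\theta$ are linearly independent. Consider the span of the vectors $(\partial^\alpha u_t^\theta)_t$ with $|\alpha|\le q$, over the field of meromorphic germs. It grows strictly with $q$ until it is closed under differentiation. Its final dimension is $m$. Otherwise all derivative vectors at one point would lie in a hyperplane, and analyticity would give a linear relation. Hence there are $\alpha_1,\dots,\alpha_m$ of order less than $m$ with $\det(\partial^{\alpha_s}u_t^\theta)\not\equiv0$.

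**The Wronskian as an integer polynomial.** Define derivations $D_1,\dots,D_d$ of $\mathbb Z[w,H]$ by $D_aw_{ij}=0$, by $D_aH_j=\delta_{aj}$ for inputs, and by
$$D_aH_i=(1-H_i^2)\sum_jw_{ij}D_aH_j$$
for hidden nodes. Then $\partial_a(u^\theta)=(D_au)^\theta$ for every $\theta$. So the determinant equals $R(w,h(x))$, where $R=\det(D^{\alpha_s}u_t)$ is a nonzero integer polynomial.

Each $D_aH_j$ has degree at most $3L$, and its coefficients have absolute sum at most $(2P)^L$. Therefore $R$ has degree $n^{O(1)}$ and coefficients at most $\exp(n^{O(1)})$. Some derivative of $R$ is a nonzero integer constant. Lemma 11 with $\eta=1$ now applies on the box in which $(w,h(x))$ takes its values. It shows that $\{|R|\le\delta\}$ has relative volume at most $\mathsf M\delta^{1/n^{O(1)}}$.

**Change of variables.** For fixed $w$ and $x$, the map from the hidden biases to the values $h_i(x)\in(-1,1)$ is injective and triangular. Its Jacobian is $\prod(1-h_i^2)\ge e^{-2nN}$, since $|z_i|\le n$. Thus $(w,h(x))$ has moderate density relative to the uniform law on the box. It follows that $R(w,h(x))$ is appreciable with probability $1-\rho/3$. Cramer's rule gives (3). $\square$

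### 4.3 The tangent space determines the network

For a triple of polynomials $V_0,V_1,V_2$ and a variable $S$, write
$$\Omega_S=V_0\,\partial_SV_1-V_1\,\partial_SV_0 .$$

**Lemma 16 (Two variables).** *There are absolute constants $C,\gamma>0$ with the following property. Let $V_0,V_1,V_2\in\mathbb C[S,T]$ have norm at most $1$ and degree at most $2$ in each variable. Suppose that their coefficients of $T^1$ do not depend on $S$. Then*
$$\|\Omega_S\Omega_T\|\le C\|V_0V_2-V_1^2\|^\gamma .$$

*Proof.* First let $V_0V_2=V_1^2$ and $\Omega_T\ne0$, with no restriction on the norms. Write $V_1/V_0=b/a$ in lowest terms. Then $(V_0,V_1,V_2)=q\,(a^2,ab,b^2)$ for a polynomial $q$. The quotient $b/a$ depends on $T$. The degree bound therefore forces $q$ to be free of $T$, and
$$a=a_0+a_1T,\qquad b=b_0+b_1T,\qquad a_0b_1-a_1b_0\neq0,$$
with $a_i,b_i\in\mathbb C[S]$. The coefficient of $T$ in $\lambda^2V_0+2\lambda\mu V_1+\mu^2V_2$ is
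$$2q(\lambda a_0+\mu b_0)(\lambda a_1+\mu b_1).$$
This is a nonzero polynomial in $\lambda,\mu,S$ of degree zero in $S$. So each factor is free of $S$, and $\Omega_S=0$.

The triples in question form a vector space of dimension $21$. We have shown that the coefficients of $\Omega_S\Omega_T$ vanish wherever those of $V_0V_2-V_1^2$ do. By Hilbert's Nullstellensatz, a fixed power of each of the former lies in the ideal generated by the latter. This gives the inequality on the unit ball. $\square$

**Theorem 17 (Rigidity).** *Let $(\theta,x)$ satisfy (T1)–(T3), let $\theta'\in\Theta$, and let $A$ be a real matrix with $\|A\|$ and $\|A^{-1}\|$ moderate. Suppose that, for some $\eta\in(0,1]$,*
$$|f_{\theta'}-f_\theta|_{x,4k}\le\eta,\qquad|\nabla f_{\theta'}-A\nabla f_\theta|_{x,4k}\le\eta. \tag{4}$$
*Then $\operatorname{dist}(\theta',\theta)\le\mathsf M\eta^\gamma$, where $\gamma>0$ is absolute and $\mathsf M$ does not depend on $\eta$.*

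*Proof.* Write $u\approx v$ if $\|u-v\|\le\mathsf M\eta^\gamma$. The constants $\mathsf M$ and $\gamma$ change a bounded number of times, uniformly over the nodes. We may assume that $\eta$ is below any fixed appreciable number, since otherwise the claim is trivial. An appreciable quantity is then never $\approx0$. By (P2), appreciable factors can be cancelled from relations $\approx$. By (T3), each $\Delta_j$ has appreciable norm, and hence so does each $\Gamma_j$.

Let $\mathbf t$ be the vector of tangent polynomials of $\theta$. Define $\Psi:\mathbb C^P\to\mathcal T_w$ by $\Psi(a)=a\cdot A\mathbf t$. By (4) and (T3),
$$|a\cdot\nabla f_{\theta'}-\Psi(a)^\theta|_{x,4k}\le\mathsf M\eta\|a\|,\qquad\mathsf M^{-1}\|a\|\le\|\Psi(a)\|\le\mathsf M\|a\|. \tag{5}$$
We denote the coordinate vectors of parameter space by $e(b_i)$ and $e(w_{ij})$.

**Step 1: Each neuron of $\theta'$ gives a quadratic relation.** Fix a hidden node $i\in\mathcal N_\ell$ and put
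$$v_0=\sum_{j\in\mathcal N_{\ell+1}}w'_{ji}\,e(b_j),\qquad v_1=\sum_{j\in\mathcal N_{\ell+1}}w'_{ji}\,e(w_{ji}),\qquad v_2=v_0-e(b_i).$$
Let $G_i=v_0\cdot\nabla f_{\theta'}$ and $V_m=\Psi(v_m)$. Formula (2) for $\theta'$ gives
$$v_m\cdot\nabla f_{\theta'}=G_i\,(h'_i)^m,\qquad m=0,1,2. \tag{6}$$
By (5) and (T2), $|\partial_{b_i}f_{\theta'}|_{x,k}$ is appreciable. Since $\partial_{b_i}f_{\theta'}=(1-(h_i')^2)G_i$, so are $|G_i|_{x,k}$ and $\|v_0\|=\|v_1\|$. The vectors $v_0,v_1,e(b_i)$ have disjoint supports, so
$$\Big\|\sum_m\lambda_mV_m\Big\|\ge\mathsf M^{-1}\|\lambda\|\qquad\text{for all }\lambda\in\mathbb C^3. \tag{7}$$
The polynomial $V_0V_2-V_1^2$ lies in $\mathcal S_w$. Hence (5), (6) and (T2) give
$$V_0V_2\approx V_1^2. \tag{8}$$

**Step 2: The relation singles out one neuron of $\theta$.** Let $S$ and $T$ be distinct variables, with the layer of $S$ not above that of $T$. Freeze all other variables at any point of the unit polydisc. By items 1 and 2 of Lemma 13, we may apply Lemma 16 after a moderate rescaling. Thus $\Omega_S\Omega_T\approx0$. Now let $T=H_{\pi(i)}$ be a variable for which $\|\Omega_T\|$ is largest. By (P2),
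$$\Omega_S\approx0\qquad\text{for all }S\ne T .$$

Choose $y$ in the closed unit polydisc with $|V_0(y)|=\|V_0\|$. Let $q_m(T)$ be obtained from $V_m$ by freezing the other variables at $y$. On a polydisc of appreciable radius about $y$ we have $|V_0|\ge\|V_0\|/2$. On this polydisc,
$$\partial_S(V_1/V_0)=\Omega_S/V_0^2\approx0\quad(S\neq T),\qquad V_2/V_0\approx(V_1/V_0)^2 .$$
Hence $V_m/V_0\approx q_m/q_0$ there, and (P3) gives
$$q_0V_m\approx V_0q_m,\qquad m=0,1,2. \tag{9}$$

The norm of $q_0$ is appreciable. By (9) and (P2), the $q_m$ satisfy (7) as well. So they form a basis of the quadratic polynomials in $T$, and $1,T,T^2$ are combinations of them with moderate coefficients. In particular $\pi(i)$ is hidden, by item 1 of Lemma 13.

Let $U_0,U_1,U_2\in\mathcal T_w$ be the same combinations of the $V_m$. Then $q_0U_m\approx V_0T^m$, and therefore $U_m\approx T^mU_0$. Since $U_2$ has degree at most $2$ in $T$, we get $U_0\approx U_0|_{T=0}$. It follows that $U_0$ is approximately equal both to the coefficient of $T$ in $U_1$ and to the coefficient of $T^2$ in $U_2$.

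By Lemma 13, the first coefficient involves only layers above $\pi(i)$. The second is $\Gamma_{\pi(i)}$ times a polynomial in the layers below $\pi(i)$. Set the variables of these lower layers to zero. This shows that $U_0$ is approximately a constant multiple of $\Gamma_{\pi(i)}$. Consequently
$$V_m\approx\Gamma_{\pi(i)}\,p_m(T),\qquad m=0,1,2, \tag{10}$$
with quadratic polynomials $p_m$ of moderate norm. We may take the $p_m$ real, since $V_m$ and $\Gamma_{\pi(i)}$ are real. They satisfy (7) and (8) in place of the $V_m$.

**Step 3: The map $\pi$ permutes each layer.** Suppose that $\pi(i)=\pi(j)$ with $i\ne j$. Consider the vectors $v_0,v_1,e(b_i)$ belonging to $i$ and the vector $v_1$ belonging to $j$. They have disjoint supports and appreciable norms. By (10), $\Psi$ maps all four approximately into one space of dimension three. This contradicts (5). So $\pi$ is injective.

Assume that $\pi$ permutes each hidden layer above $\ell$, and let $i\in\mathcal N_\ell$. By injectivity, $\pi(i)$ lies in a layer $\ell^*\le\ell$. We have
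$$V_0=\sum_{j\in\mathcal N_{\ell+1}}w'_{ji}\Psi(e(b_j)).$$
For hidden $j$, the vector $e(b_j)$ is $v_0-v_2$ for the node $j$. By (10), $\Psi(e(b_j))$ is then approximately a polynomial in the layers above $\ell$. For $j=o$ we have $\Psi(e(b_o))\approx1$, by (5) and (T2). In both cases,
$$\partial_S\big(\Gamma_{\pi(i)}\,p_0(T)\big)\approx0\qquad\text{for every variable $S$ in layers }0,\dots,\ell. \tag{11}$$
If $\ell^*<\ell$, take $S=H_j$ with $j\in\mathcal N_{\ell^*+1}$. The left side of (11) is then $-2w_{j\pi(i)}H_j\Gamma_jp_0$, which is appreciable by (T1) and (P2). This is a contradiction, so $\ell^*=\ell$. The induction passes on only this exact statement, so no errors accumulate.

Taking $S=T$ in (11) gives $p_0\approx\kappa_i$ for an appreciable constant $\kappa_i$. The coefficient of $T^4$ in $\kappa_ip_2\approx p_1^2$ shows that $p_1$ is approximately affine. Thus
$$V_m\approx\kappa_i\Gamma_{\pi(i)}(\alpha_iH_{\pi(i)}+\beta_i)^m,\qquad m=0,1,2, \tag{12}$$
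with moderate real $\alpha_i,\beta_i$. By (7), $\alpha_i$ is appreciable.

**Step 4: The neurons agree up to sign.** By (5), (6) and (12),
$$|G_i\,(h'_i-\alpha_ih_{\pi(i)}-\beta_i)|_{x,4k}\approx0 .$$
Since $|G_i|_{x,k}$ is appreciable, Lemma 12 yields
$$|h'_i-\alpha_ih_{\pi(i)}-\beta_i|_{x,k}\approx0. \tag{13}$$
This also holds for input nodes, with $\pi(i)=i$, $\alpha_i=1$ and $\beta_i=0$.

Let $i\in\mathcal N_\ell$ be hidden and choose $j\in\mathcal N_{\ell-1}$. We have $\partial_{w_{ij}}f_{\theta'}=h'_j\,\partial_{b_i}f_{\theta'}$. By (5), (13) and (T2), followed by (12),
$$\Psi(e(w_{ij}))\approx(\alpha_jH_{\pi(j)}+\beta_j)\Psi(e(b_i))\approx(\alpha_jH_{\pi(j)}+\beta_j)\,\kappa_i\Gamma_{\pi(i)}\big(1-(\alpha_iH_{\pi(i)}+\beta_i)^2\big).$$
Compare the coefficients of $H_{\pi(j)}$. By item 2 of Lemma 13, the coefficient on the left vanishes when all variables of layer $\ell$ are $\pm1$. The factor $\alpha_j\kappa_i\Gamma_{\pi(i)}$ on the right is appreciable and does not involve these variables. Hence $(\beta_i\pm\alpha_i)^2\approx1$ for both signs. So $\alpha_i\beta_i\approx0$, which gives $\beta_i\approx0$ and $\alpha_i\approx\pm1$.

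**Step 5: The parameters agree.** Replace $\theta'$ by an equivalent parameter, so that $|h'_i-h_i|_{x,k}\approx0$ for all hidden $i$. The derivatives of $\operatorname{artanh}$ up to order $k+1$ are moderate on $[-\tanh n,\tanh n]$. Hence $|z'_i-z_i|_{x,k}\approx0$. For $i=o$ this holds by (4). Thus the affine polynomial
$$u=b'_i-b_i+\sum_j(w'_{ij}-w_{ij})H_j$$
satisfies $|u^\theta|_{x,k}\approx0$. By (T2), its coefficients are $\approx0$. $\square$

### 4.4 Completing the proof of the main result

It remains to obtain (4) from $P+1$ values. Put
$$E(\theta)=\big(f_\theta(x^1),\dots,f_\theta(x^P)\big),\qquad\Theta_s=\{\theta\in\Theta:\sigma_{\min}(DE(\theta))\ge s\}\quad(0<s\le1).$$
Fix a moderate $M\ge1$ such that $\|DE\|\le M$ and $DE$ is $M$-Lipschitz on $\Theta^+$, for all sample points. We use two standard facts.

- For $\xi\in\Theta_s$, the inverse function theorem applies on the open ball $\mathbb B(\xi,s/(2M))$. There $\sigma_{\min}(DE)\ge s/2$, and $E$ multiplies distances by at least $s/2$. The image of this ball contains $\mathbb B(E(\xi),s^2/(4M))$.
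- Each subset of $\Theta$ is covered by at most $(3n/s)^P$ open balls of radius $s$ centred in the subset.

**Lemma 18 (Jacobian at the target).** *There is an appreciable $\tau$ such that $\theta\in\Theta_\tau$ with probability at least $1-\rho$.*

*Proof.* Apply Lemma 15 with $\rho/(2P)$. With probability $1-\rho/2$, (T3) holds at each of $x^1,\dots,x^P$. We then choose multi-indices $\alpha_1,\dots,\alpha_P$ of order at most $k$ in turn. At step $i$, apply (T3) at $x^i$ to a unit vector orthogonal to all $\partial^{\alpha_j}\nabla f_\theta(x^j)$ with $j<i$. This gives a vector $\partial^{\alpha_i}\nabla f_\theta(x^i)$ at appreciable distance from the span of the earlier ones.

The determinant of these $P$ vectors is therefore appreciable. It is a derivative of order at most $Pk$ of $\det DE(\theta)$ with respect to $(x^1,\dots,x^P)$. Apply Lemma 11 on $[0,1]^{dP}$ for each fixed $\theta$. Outside a further event of probability $\rho/2$, $\det DE(\theta)$ is appreciable. Finally, $\sigma_{\min}(DE)\ge|\det DE|/M^{P-1}$. $\square$

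In the next two lemmas $x^1,\dots,x^P$ are fixed, and the constants do not depend on them.

**Lemma 19 (Jacobian at a competitor).** *There is an appreciable $s$ such that the following event has probability at most $\rho$: we have $\theta\in\Theta_\tau$, and some $\theta'\in\Theta\setminus\Theta_s$ satisfies $\|E(\theta')-E(\theta)\|\le s^2$.*

*Proof.* We follow the proof of Sard's theorem in equal dimensions. Cover $\Theta\setminus\Theta_s$ by $(3n/s)^P$ balls of radius $s$. For each centre $\xi$ there is a unit vector $v$ with $\|v^\top DE(\xi)\|<s$. If $\theta'$ lies in this ball and $\|E(\theta')-E(\theta)\|\le s^2$, then
$$\|E(\theta)-E(\xi)\|\le2Ms,\qquad|v\cdot(E(\theta)-E(\xi))|\le3Ms^2 .$$
So $E(\theta)$ lies in a fixed set of volume at most $(3n/s)^P(6M)^Ps^{P+1}=(18nM)^Ps$.

The set $\Theta_\tau$ is covered by $(6nM/\tau)^P$ balls on which $E$ is injective with Jacobian at least $(\tau/2)^P$ in modulus. Hence the probability is at most $\mathsf Ms$, with $\mathsf M$ independent of $s$. Take $s=\rho/\mathsf M$. $\square$

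**Lemma 20 (Tangency).** *For each appreciable $\eta$ there is an appreciable $\delta$ such that the following holds outside a set of $(\theta,x^0)$ of probability $2\rho$. If $\theta\in\Theta_\tau$, and $\theta'\in\Theta$ satisfies*
$$\max_{0\le i\le P}|f_{\theta'}(x^i)-f_\theta(x^i)|\le\delta,$$
*then (4) holds at $x^0$ with a real matrix $A$ such that $\|A\|\le M/\tau$ and $\|A^{-1}\|\le2M/s$.*

*Proof.* Cover $\Theta_s$ by moderately many balls of radius $s^2/(16M^2)$ with centres $\xi\in\Theta_s$. For each centre define
$$U_\xi=\Big\{\theta\in\operatorname{int}\Theta^+:\|E(\theta)-E(\xi)\|<\frac{s^2}{4M}\Big\},\qquad K_\xi=\Big\{\theta\in\Theta:\|E(\theta)-E(\xi)\|\le\frac{s^2}{8M}\Big\}.$$
The set $U_\xi$ contains a cube of appreciable size about each point of $K_\xi$. For $\theta\in U_\xi$, let $\phi_\xi(\theta)$ be the unique point of $\mathbb B(\xi,s/(2M))$ with $E(\phi_\xi(\theta))=E(\theta)$. Then
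$$D\phi_\xi(\theta)=DE(\phi_\xi(\theta))^{-1}DE(\theta), \tag{14}$$
so the first and second derivatives of $\phi_\xi$ are moderate. Put
$$g_\xi(\theta,x)=f_{\phi_\xi(\theta)}(x)-f_\theta(x).$$
This family of functions does not depend on the random pair $(\theta,x^0)$.

Let $\eta_1$ be appreciable. For fixed $x^0$, apply Lemma 11 with $q=1$ to the functions $\theta\mapsto\partial_x^\alpha g_\xi(\theta,x^0)$ with $|\alpha|\le4k$. There are moderately many of them. We obtain an appreciable $\eta_2\le\eta_1$ such that, outside probability $\rho/2$, for all $\xi$ with $\theta\in K_\xi$,
$$|g_\xi(\theta,\cdot)|_{x^0,4k}\le\eta_2\quad\Longrightarrow\quad|\nabla_\theta g_\xi(\theta,\cdot)|_{x^0,4k}\le\eta_1. \tag{15}$$
Next, for fixed $\theta$, apply Lemma 11 with $q=4k$ to $x\mapsto g_\xi(\theta,x)$. We obtain an appreciable $\eta_3$ such that, outside probability $\rho/2$, for all $\xi$ with $\theta\in K_\xi$,
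$$|g_\xi(\theta,x^0)|\le\eta_3\quad\Longrightarrow\quad|g_\xi(\theta,\cdot)|_{x^0,4k}\le\eta_2. \tag{16}$$

Exclude these two events and that of Lemma 19. Let $\theta'$ be as in the statement, with $\sqrt P\delta\le s^2/(16M)$. Then $\theta'\in\Theta_s$, so $\theta'$ lies in one of the covering balls. For its centre $\xi$ we have $\theta\in K_\xi$ and
$$\|\phi_\xi(\theta)-\theta'\|\le2\sqrt P\delta/s. \tag{17}$$
Hence $|g_\xi(\theta,x^0)|\le\mathsf M\delta$, which is at most $\eta_3$ for a suitable appreciable $\delta$. The conclusions of (16) and (15) follow. Moreover,
$$\nabla_\theta g_\xi=D\phi_\xi(\theta)^\top\,\nabla f_{\phi_\xi(\theta)}-\nabla f_\theta .$$
Take $A=(D\phi_\xi(\theta)^\top)^{-1}$. The bounds on $A$ and $A^{-1}$ follow from (14). By (17) and Lemma 10, both quantities in (4) are at most $\mathsf M(\eta_1+\delta)$, with $\mathsf M$ independent of $\eta_1$ and $\delta$. Choose first $\eta_1$ and then $\delta$ so that this is at most $\eta$. $\square$

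*Proof of Theorem 3.* Take the constants of Lemma 15 and the numbers $M,\tau,s$ above. They fix the constants in Theorem 17. Choose an appreciable $\eta$ for which the bound of that theorem is less than $\tau/(2M)$. Let $\delta$ be given by Lemma 20.

With probability at least $1-4\rho$, the pair $(\theta,x^0)$ satisfies (T1)–(T3), we have $\theta\in\Theta_\tau$, and the conclusion of Lemma 20 holds. Assume this. Let $\theta'\in\Theta$, and let $\epsilon$ be the maximum on the right side of (1).

If $\epsilon>\delta$, then $\operatorname{dist}(\theta',\theta)\le2c\sqrt P\le(2c\sqrt P/\delta)\,\epsilon$.

If $\epsilon\le\delta$, then Lemma 20 and Theorem 17 give a parameter equivalent to $\theta'$ in $\mathbb B(\theta,\tau/(2M))$. On this ball $E$ multiplies distances by at least $\tau/2$. So $\operatorname{dist}(\theta',\theta)\le(2\sqrt P/\tau)\,\epsilon$.

In both cases $\operatorname{dist}(\theta',\theta)\le\mathsf M\epsilon$. Lemma 10 gives $\|f_{\theta'}-f_\theta\|_\infty\le\mathsf M\operatorname{dist}(\theta',\theta)$. Replacing $\rho$ by $\rho/4\ge\rho^3$ completes the proof. $\square$

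### 4.5 The worst-case lower bound

We first construct a single layer with a superattracting fixed point.

**Lemma 21 (Superattraction).** *Let $\nu=2\mu+1\ge3$. Put $\omega_t=\cos(t\pi/\nu)$, $a_0=(-1)^\mu$, and $a_t=2(-1)^{\mu-t}$ for $1\le t\le\mu$. Then*
$$F(y)=3\nu\sum_{t=0}^\mu a_t\tanh(\omega_ty)$$
*satisfies $|F(y)|\le5\nu^2|y|^\nu$ for $|y|\le1$, and $F(y)\ge2\nu$ for $y\ge2\nu$.*

*Proof.* Expanding the cosine in exponentials gives
$$\sum_{t=0}^{2\nu-1}(-1)^t\cos^p(t\pi/\nu)=0\qquad(0\le p<\nu).$$
For odd $p$, the sum equals $2(-1)^\mu\sum_ta_t\omega_t^p$. So $F$ vanishes at $0$ to order at least $\nu$. On the complex unit disc, $|F|\le3\nu^2\tan1\le5\nu^2$. The Schwarz lemma gives the first claim.

We have $\sum a_t=1$, so $1-F(y)/(3\nu)=\sum_ta_t(1-\tanh(\omega_ty))$. For $y>0$ this is an alternating sum with terms of increasing size. Also $\omega_\mu=\sin(\pi/(2\nu))\ge1/\nu$. So the sum is at most $4e^{-2y/\nu}$, which is less than $\frac13$ for $y\ge2\nu$. $\square$

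*Proof of Theorem 5.* The hypotheses imply $B\ge36$. Let $K$ be the integer part in the statement, so that $K^d\ge4m$. Divide $[0,1]^d$ into $K^d$ cubes of side $1/K$. For the centre $y$ of each cube we build a network $\Phi_y$ with coefficients in $[-1,1]$. Unused neurons get zero coefficients. Below, "outside" means outside the interior of this cube.

**Coarse bump.** For $|t|\le1$,
$$\psi(t):=2\tanh\tfrac12-\tanh\tfrac{1+t}2-\tanh\tfrac{1-t}2=\frac{2\tanh(\frac12)\sinh^2(t/2)}{\cosh^2(\frac12)+\sinh^2(t/2)}\ge\frac{t^2}7 .$$
Put $\beta=1/(56dK^2)$. A first layer of $2d$ neurons provides the preactivation
$$v_0(x)=\beta-\frac1d\sum_{a=1}^d\psi(x_a-y_a).$$
It satisfies $v_0(y)=\beta$, and $v_0\le-\beta$ outside.

**Amplification.** The next $L_1$ layers consist of $B$ equal neurons each and compute $v_t=B\tanh v_{t-1}$. Signs are preserved, and $|v_t|\ge\frac B2\min\{|v_{t-1}|,1\}$. Since $(B/2)^{L_1-1}\beta\ge1$, we get $v_{L_1}(y)>0$, and $v_{L_1}\le-B/2$ outside.

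The following layer holds $\lfloor B/2\rfloor$ copies of $\tanh v_{L_1}$ and as many copies of the constant $\tanh1$. It provides
$$Y=\lfloor B/2\rfloor\tanh(1)\,(1+\tanh v_{L_1}).$$
Then $Y(y)\ge2\nu$. Outside we have $0\le Y\le Be^{-B}$, and hence $5\nu^2Y\le e^{-B/2}$.

**Removal of the tails.** A layer with $6\nu$ copies of each neuron $\tanh(\omega_t\,\cdot)$ has width $3\nu(\nu+1)\le B$. It computes $F$ with outgoing weights $a_t/2$. So $L_2$ such layers and the output layer compute the iterate $\Phi_y=F^{\circ L_2}(Y)$. Lemma 21 gives $5\nu^2|F(u)|\le(5\nu^2|u|)^\nu$ for $|u|\le1$. Therefore
$$\Phi_y(y)\ge2\nu,\qquad|\Phi_y|\le\exp(-\tfrac12B\nu^{L_2})\le\varepsilon_p\ \text{ outside}.$$

**Averaging.** We conclude as in [4, 11]. With probability at least $\frac12$, the algorithm uses at most $2m$ samples. Its run on the zero function then misses the interiors of at least half of the cubes. For each of these cubes it returns the same output for $\Phi_y$ and $-\Phi_y$, so the two errors have mean at least $2\nu$. Averaging over the cube, the sign and the randomness gives an error of at least $\nu/2$. $\square$

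### 4.6 The worst-case upper bound

We use two published bounds.

**Khovanskii's bound** ([14]; see also [10]). Let $F_1,\dots,F_q$ be analytic on $\mathbb R$. Suppose that each $dF_t/ds$ is a polynomial of degree at most $\alpha$ in $s,F_1,\dots,F_t$. Then a polynomial of degree $\beta$ in $s,F_1,\dots,F_q$ has at most $2^{q(q-1)/2}\beta(\alpha+\beta)^q$ simple real zeros.

**The Karpinski–Macintyre bound** ([13]; see [2, Theorem 8.13]). Consider a feedforward network on an acyclic graph with $W$ parameters and $u$ computation units. Let its hidden units be logistic and its output unit a threshold. Then it realizes at most $2^{O(W^2u^2)}m^W$ dichotomies of $m\ge W$ points. The same holds for $\tanh$ units, by reparametrization.

**Lemma 22 (Remez inequality).** *There is $D=2^{O(N^2)}n^{O(L)}$ such that every nonzero $g=f_{\theta'}-f_\theta$ with $\theta,\theta'\in\Theta$ satisfies*
$$\operatorname{vol}\{x\in[0,1]^d:|g(x)|\le\delta\|g\|_\infty\}\le e^D\delta^{1/D}\qquad(0<\delta\le1).$$

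*Proof.* Let $r$ be as in Lemma 10. For $x\in[0,1]^d$ and $v$ in the closed unit polydisc, put $G(\zeta)=g(x+r\zeta v)=\sum_ta_t\zeta^t$.

**Step 1: Sign changes.** Parametrize the unit circle by $\zeta=(1+\mathrm is)^2/(1+s^2)$. Form a chain that starts with $1/(1+s^2)$. For each of the $2N$ hidden neurons, in order of layers, append
$$X=\tanh\operatorname{Re}z,\qquad Y=\tan\operatorname{Im}z,\qquad Z=(1+X^2Y^2)^{-1}.$$
These functions are analytic, because $|\operatorname{Im}z|\le\frac12$. We have $h=(X+\mathrm iY)(1-\mathrm iXY)Z$ and $dh/ds=(1-h^2)\,dz/ds$. So Khovanskii's bound applies with $q=6N+1$, $\alpha=O(L)$ and $\beta=4$. Apply it to $\operatorname{Re}G$ minus a small regular value. It shows that $\operatorname{Re}G$ changes sign at most $2p$ times on the circle, for an integer $1\le p\le2^{O(N^2)}$.

**Step 2: Growth.** We follow Robertson [16]. Suppose that the sign changes occur at $e^{\mathrm is_1},\dots,e^{\mathrm is_{2j}}$, where $j\le p$. For $\zeta=e^{\mathrm is}$, write
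$$\pm\prod_t2\sin\frac{s-s_t}2=\zeta^{-j}R(\zeta).$$
Here $R$ is a unimodular multiple of $\prod_t(\zeta-e^{\mathrm is_t})$. For one choice of sign, $\zeta^{-j}RG=\sum_{t\ge-j}c_t\zeta^t$ has nonnegative real part on the circle. Hence $|c_t+\overline{c_{-t}}|\le2\operatorname{Re}c_0$.

Put $a^*=\max_{t\le p}|a_t|$. Then $|c_t|\le4^pa^*$ for $t\le0$, and so $|c_t|\le3\cdot4^pa^*$ for all $t$. Since $|R|\ge4^{-p}$ for $|\zeta|\le\frac12$, we obtain
$$\max_{|\zeta|\le1/2}|G|\le6\cdot16^pa^*. \tag{18}$$

**Step 3: Propagation.** Let $m(x,s)$ be the maximum of $|g|$ on the polydisc of radius $s$ about $x$, and put $\Lambda=6\cdot64^p$. We have $a^*\le4^pm(x,r/4)$ and $a^*\le e^d|g|_{x,p}$. So (18) gives
$$m(x,r/2)\le\Lambda\,m(x,r/4),\qquad m(x,r/2)\le\Lambda e^d|g|_{x,p}.$$
Rescale $g$ so that $\max_xm(x,r/4)=1$. Then $\|g\|_\infty\le1$. By the first inequality, $m(x,r/4)$ changes by at most a factor $\Lambda$ when each coordinate of $x$ moves by at most $r/4$. Therefore
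$$|g|_{x,p}\ge e^{-d}\Lambda^{-6/r}\qquad\text{for all }x\in[0,1]^d.$$
On the $r/8$-neighbourhood of the cube, the derivatives of $g$ up to order $p+1$ are at most $(p+1)!\,(8/r)^{p+1}$. Lemma 11 now bounds the volume by $\exp(O(p^2/r))\,\delta^{1/p}$. $\square$

*Proof of Theorem 6.* Let $\mathcal A$ be the family of sets $\{x\in[0,1]^d:-t\le g(x)<t\}$, where $g=f_{\theta'}-f_\theta$ and $t>0$. The map $(x,s)\mapsto g(x)+ts$ is a network with $2P$ parameters, because the two output biases merge. Its thresholded values at $s=\pm1$ decide membership. By the Karpinski–Macintyre bound, $\mathcal A$ has at most $2^{O(P^4)}l^{2P}$ traces on $l\ge P$ points.

We use the standard double sampling argument. Put $m=2P+1$ and let $m_1\ge1$. Let $\mathcal E$ be the event that some set in $\mathcal A$ of volume at most $1/(2m_1)$ contains all $m$ sample points. Draw $m_1$ further points. Given $\mathcal E$, with probability at least $\frac12$ none of them lies in that set. In that case the first $m$ points form a trace of $\mathcal A$ on all $m+m_1$ points. By exchangeability,
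$$\mathbb P(\mathcal E)\le2^{O(P^4)}(m+m_1)^{2P}\binom{m+m_1}m^{-1}\le\frac{2^{O(P^4)}}{m_1}.$$
Choose $m_1\le2^{O(P^4)}/\rho$ so that this is at most $\rho$. Put $\delta=(2m_1e^D)^{-D}$, with $D$ from Lemma 22.

For every nonzero $g$, the set with $t=\delta\|g\|_\infty$ has volume at most $1/(2m_1)$. Outside $\mathcal E$ it misses a sample point, so $\max_i|g(x^i)|\ge\delta\|g\|_\infty$. Finally, $1/\delta\le\rho^{-O(D(D+P^4))}$, which has the stated form. $\square$
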